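# Profile Local Linear Estimation for Longitudinal Data with Regular Weights: An Elementary Proof of Asymptotic Normality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sun, Sun and Zhou proposed a profile local linear estimator of the constant coefficients in a generalized semiparametric regression model for longitudinal data. This paper gives a self-contained proof of their main theorem, with a needed correction concerning the weights. We assume bounded processes, a twice continuously differentiable inverse link and coefficient function, and a bandwidth with $h\to0$ and $nh^2\to\infty$. The estimator and its sandwich variance are consistent for every uniformly convergent weight process. The estimator is asymptotically normal if also $nh^5=O(1)$ and the weight is regular, that is, insensitive to any one subject and close to a Lipschitz function. Fixed Lipschitz weights are regular. Two examples show that neither part of regularity can be omitted. The proof measures the effect of deleting one subject. It needs neither empirical process theory nor an asymptotic expansion of the local estimator.

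**Key Words:** Algorithmic stability; Asymptotic normality; Contraction mapping; Leave-one-subject-out; Local linear smoothing; Profile estimation; Weight process.

## 1 Introduction

A longitudinal study follows $n$ independent and identically distributed subjects over $[0,\tau]$. Subject $i$ has a response process $Y_i(t)$ and covariate processes $X_i(t)\in\mathbb R^q$ and $Z_i(t)\in\mathbb R^p$, related by

$$E\{Y_i(t)\mid X_i(t),Z_i(t)\}=\varphi\{\gamma_0(t)^\top X_i(t)+\beta_0^\top Z_i(t)\}.\tag{1}$$

The inverse link $\varphi$ is known, while the function $\gamma_0$ and the vector $\beta_0$ are not. Sun, Sun and Zhou (2013), abbreviated SSZ, fit $\gamma_0$ by local linear smoothing for each value of $\beta$ and then solve a profile equation for $\beta$. Their Theorem 1 asserts that the solution is consistent and asymptotically normal, and that its variance can be estimated consistently. That theorem is our subject. We do not treat their limit theorems for the estimator of $\gamma_0$.

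Severini and Wong (1992) showed how profiling makes a score insensitive, to first order, to errors in the nonparametric fit. Lam and Fan (2008) used this orthogonality for the cross-sectional form of (1). Longitudinal special cases were studied by Lin and Carroll (2001) and Sun and Wu (2005). The main difficulty is that the fitted curve and its derivative in $\beta$ are evaluated on the data that produced them. SSZ approach it through Glivenko–Cantelli theorems over time and the parameters, whose bracketing estimates are omitted. They then derive a uniform linear representation of the local estimator and bound it by an argument from Tian, Zucker and Wei (2005).

Another way to handle reuse of the data is to show that no single observation matters much. Bayle et al. (2020) used such stability to study cross-validation. The work closest to ours in method is Chen, Syrgkanis and Austern (2022), who showed that $o(n^{-1/2})$ stability of a preliminary nuisance estimator makes sample splitting unnecessary. Lemma 2 below is their double-centering argument, written for clusters and Hilbert space values, and we include its short proof. Velez (2024) notes that trimmed local polynomial estimators are stable, and Juergens (2026) uses deletion stability in conditional estimation. In our problem the local fit is implicit, depends on $\beta$, and need not exist for every sample.

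This paper makes two contributions. The first is a simpler proof. The contraction that produces the local fit also shows that deleting a subject moves it by order $1/(nh)$. This is $o(n^{-1/2})$ exactly when $nh^2\to\infty$, the lower bandwidth condition of SSZ. One second-moment calculation then controls the reuse of the data and supplies the convergence rates. We need no entropy bound, uniform rate, bias expansion or population profile curve. The second contribution is a correction. SSZ require only uniform convergence of the weight process, and asymptotic normality is false in that generality. We prove it under a regularity condition that holds automatically when the weight is a fixed function of the kind they allow.

Section 2 defines the estimator. Section 3 states the theorem, compares it with the original, and gives the counterexamples. The conditions on the model and all proofs are in the Appendix.

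## 2 The profile local linear estimator

### 2.1 Preliminaries

Let $N_i^*$ count the sampling times of subject $i$, let $C_i$ be the censoring time, and put $N_i(t)=N_i^*(t\wedge C_i)$ and $\xi_i(t)=1\{C_i\ge t\}$. The mean sampling rate is defined by $E\{dN_i^*(t)\mid X_i(t),Z_i(t)\}=\alpha_i(t)\,dt$.

A *visit* is a point $(s,x,z,y)$ recording a time, the covariates and the response. For a function $f$ of a visit, write

$$N_if=\int_0^\tau f\{s,X_i(s),Z_i(s),Y_i(s)\}\,dN_i(s),\qquad \mathbb P_nf=\frac1n\sum_{i=1}^nN_if,\qquad Pf=E(N_1f).$$

These operators act on the whole product that follows them. If $f$ depends on the data, $P$ holds $f$ fixed and averages over a new subject. Put $\nu_i=1+N_i(\tau)$ and $[n]=\{1,\dots,n\}$. We write $v^{\otimes2}=vv^\top$, and $|\cdot|$ is the Euclidean or operator norm.

Fix $T=[t_1,t_2]\subset(0,\tau)$ and a compact interval $T'\subset(0,\tau)$ whose interior contains $T$. Let $1_T$ be the indicator of $s\in T$.

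### 2.2 Estimating equations

Let $W(s,x,z)$ be a weight, which may depend on $n$ and on the data. For a kernel $K$ and bandwidth $h$, put $k_t=h^{-1}K\{(s-t)/h\}$ and $\tilde x=(x^\top,(s-t)x^\top)^\top$. The local estimating function at time $t$ is

$$U_a(\gamma_a,\beta)=n\mathbb P_n\,k_tW\{y-\varphi(\gamma_a^\top\tilde x+\beta^\top z)\}\tilde x.\tag{2}$$

Let $\tilde\gamma(t,\beta)$ be the first $q$ coordinates of its root in $\gamma_a$. We take the root near the true value, constructed in Lemma 3. It is the only root when $K,W\ge0$ and $\varphi$ is monotone. Put

$$\tilde m(t,\beta)=-\partial\tilde\gamma(t,\beta)/\partial\beta,\qquad\tilde\eta=\tilde\gamma(s,\beta)^\top x+\beta^\top z,\qquad\tilde z=z-\tilde m(s,\beta)^\top x.$$

The estimator $\hat\beta$ is a root of

$$U(\beta)=n\mathbb P_n\,1_TW\{y-\varphi(\tilde\eta)\}\tilde z,\tag{3}$$

and $\hat\gamma(t)=\tilde\gamma(t,\hat\beta)$. As in the proof of SSZ, $\beta$ ranges over a neighborhood of $\beta_0$.

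## 3 Statistical inference for the constant coefficients

### 3.1 Asymptotic properties

Let $w$ be the nonrandom limit of $W$. Put $\eta=\gamma_0(s)^\top x+\beta_0^\top z$, $\epsilon=y-\varphi(\eta)$ and $\dot\mu=\dot\varphi(\eta)$. For any weight $V$, define

$$e^V(t)=(e^V_{xx}(t),e^V_{xz}(t))=E\{V\dot\mu\,X(X^\top,Z^\top)\,\alpha\,\xi\},$$

where all factors are evaluated at time $t$ on a new subject. We omit the superscript when $V=w$. Let $m=e_{xx}^{-1}e_{xz}$, $z^*=z-m(s)^\top x$, and

$$\psi_0=1_Tw\epsilon z^*,\qquad A=P\,1_Tw\dot\mu\,(z^*)^{\otimes2},\qquad\Sigma=E\{(N_1\psi_0)^{\otimes2}\}.$$

To estimate $A$ and $\Sigma$, put $\hat\eta=\hat\gamma(s)^\top x+\hat\beta^\top z$ and

$$(\hat E_{xx},\hat E_{xz})(t)=\mathbb P_n\,k_tW\dot\varphi(\hat\eta)\,x(x^\top,z^\top),\qquad \hat z=z-\{\hat E_{xx}(s)^{-1}\hat E_{xz}(s)\}^\top x,$$

$$\hat A=\mathbb P_n\,1_TW\dot\varphi(\hat\eta)\hat z^{\otimes2},\qquad\hat\Sigma=\frac1n\sum_{i=1}^n\big[N_i\,1_TW\{y-\varphi(\hat\eta)\}\hat z\big]^{\otimes2}.$$

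Condition A in the Appendix collects the assumptions of SSZ that we use. They include noninformative sampling and censoring, boundedness, smoothness, and $\sup|W-w|=o_p(1)$. We call the weight *regular* if it also satisfies the following condition.

**Condition B.**

(B1) There are weights $W_I$, $I\subset[n]$, with $W_{[n]}=W$, such that $W_I$ depends only on the subjects in $I$ and $\sup|W_I-W_{I\setminus\{j\}}|\le C\nu_j/(nh)$ for $j\in I$ and a constant $C$.

(B2) $\sup|W-V|=o_p(h^{1/2})$ for some possibly random $V$ that is Lipschitz in $(s,x,z)$ with constant $O_p(1)$.

**Theorem 1.** *Assume Condition A and $nh^2\to\infty$.*

*(a) There is a fixed ball about $\beta_0$ in which, with probability tending to one, $U$ is well defined and has exactly one root $\hat\beta$. Moreover, $\hat\beta\xrightarrow{P}\beta_0$.*

*(b) If also $nh^5=O(1)$ and Condition B holds, as it does when $W=w$, then*

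$$n^{1/2}(\hat\beta-\beta_0)=A^{-1}n^{-1/2}\sum_{i=1}^nN_i\psi_0+o_p(1)\xrightarrow{\mathcal D}N(0,A^{-1}\Sigma A^{-1}).\tag{4}$$

*(c) $\hat A\xrightarrow{P}A$ and $\hat\Sigma\xrightarrow{P}\Sigma$, whether or not the extra assumptions in (b) hold.*

These are all the conclusions of Theorem 1 of SSZ, and (b) covers their whole bandwidth range. We do not need their moment of order greater than two for the visit counts, their limit $\Sigma_e(t)$, bounded variation of $Y_i$, or derivatives of $e_{xx}$ and $e_{xz}$. In three places our hypotheses go beyond their printed wording.

First, we read "twice differentiable" as twice continuously differentiable. The original proof expands $\gamma_0$ with a cubic remainder and takes uniform limits of expressions involving $\ddot\varphi$.

Second, SSZ print $nh^2\to\infty$ beside the normality statement only, whereas we assume it throughout. Consistency also needs some lower bound on $h$. In the design of Section 3.2 with $n^2h\to0$, for instance, every visit is alone in its window with probability tending to one. Each response is then fitted exactly and $U\equiv0$.

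Third, Condition B is new. We now show that (b) is false without it.

### 3.2 The weight process

Condition (B1) holds for every nonrandom weight. It also holds when $W$ depends on the data, in a uniformly Lipschitz way, through finitely many averages $\mathbb P_nf$ or $\mathbb P_nk_tf$ of bounded functions. Condition (B2) asks $W$ to have approximately the smoothness that SSZ require of $w$. No rate is imposed on $W-w$.

Consider the following design. Take $\tau=1$, $p=q=1$, the identity link, $X\equiv1$, $\beta_0=0$, $w=1$ and no censoring. Subject $i$ has one visit, at a uniformly distributed time $S_i$, and $Y_i(t)=\gamma_0(t)+\epsilon_i$. The variables $S_i,Z_i,\epsilon_i$ are independent, and $Z_i,\epsilon_i$ are uniform on $\{-1,1\}$. Let $K(u)=(1-|u|)_+$ and $h=n^{-1/5}$.

**Proposition 1.** *In this design, both of the following cases satisfy all hypotheses of Theorem 1 of SSZ, but $n^{1/2}(\hat\beta-\beta_0)\xrightarrow{P}\infty$.*

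*(i) Let $\gamma_0=0$. Let $W=1+n^{-1/4}Z_i\epsilon_i$ at time $S_i$, $i\in[n]$, and $W=1$ at other times. Then (B2) holds and $n^{1/4}\hat\beta\xrightarrow{P}1$.*

*(ii) Let $\gamma_0(t)=t^2$ and $W=1+(1+z)\cos(2\pi s/h)/\log n$. Then $W$ is nonrandom, so (B1) holds, and $n^{2/5}(\log n)^2\hat\beta\xrightarrow{P}1/(4\pi^2)$.*

Thus neither half of Condition B can be dropped. We do not claim that it is the weakest possible repair.

## 4 Appendix

**Condition A.**

(A1) $X_i$ and $Z_i$ are left continuous. Further conditioning on $C_i\ge t$ changes neither $E\{dN_i^*(t)\mid X_i(t),Z_i(t)\}$ nor $E\{Y_i(t)\mid X_i(t),Z_i(t)\}$. Given $X_i(t)$, $Z_i(t)$ and $C_i\ge t$, the variables $dN_i^*(t)$ and $Y_i(t)$ are independent.

(A2) A constant bounds $Y_i,X_i,Z_i,\alpha_i$ and the total variations of $X_i,Z_i,\alpha_i$. Also $E\nu_1^2<\infty$.

(A3) $\gamma_0$ is $C^2$ on $[0,\tau]$, and $\varphi$ is $C^2$ on an open interval containing the closure of the range of $\eta$. The function $e$ is continuous, $e_{xx}^{-1}$ is bounded, and $A$ is nonsingular.

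(A4) $w$ is bounded and Lipschitz, and $\sup|W-w|=o_p(1)$.

(A5) $h\to0$. The kernel is symmetric, has bounded variation and vanishes outside $[-1,1]$. As usual, $\int K=1$ and $\mu_2=\int u^2K(u)\,du\ne0$.

Assumption (A1) is used only through the identities

$$Pf\epsilon=0,\qquad Pf=\int_0^\tau E\big[f\{s,X(s),Z(s)\}\alpha(s)\xi(s)\big]\,ds\tag{5}$$

for bounded $f(s,x,z)$. Below, $C$ is a nonrandom constant that may change between occurrences, $n$ is large, and $u=(s-t)/h$.

**Lemma 1.** *Assume Condition A and $nh^2\to\infty$. If $f$ is a bounded nonrandom function of a visit, and $k$ has bounded variation and vanishes outside $[-1,1]$, then $\sup_t|(\mathbb P_n-P)h^{-1}k(u)f|=o_p(1)$.*

**Proof of Lemma 1.** Fix $\kappa\in(0,1)$, cut the time axis into cells $Q$ of length $\kappa h$, and put

$$\Delta=h^{-1}\max_Q\big\{|(\mathbb P_n-P)1_Qf|+|(\mathbb P_n-P)1_Q|\big\}.$$

Bounding a maximum of squares by their sum gives

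$$E\Delta^2\le\frac{C}{nh^2}\sum_QE(N_11_Q)^2\le\frac{C\,E\nu_1^2}{nh^2}\to0.$$

At most $2/\kappa+2$ cells meet $[t-h,t+h]$. On each of them, replace $k(u)$ by one of its values there. The resulting expression is at most $C\Delta/\kappa$. The oscillations of $k(u)$ over the cells sum to at most the variation of $k$, so the replacement costs at most $Ch^{-1}\max_Q(\mathbb P_n+P)1_Q\le C(\Delta+\kappa)$. Let $n\to\infty$ and then $\kappa\to0$. $\square$

**Lemma 2.** *Assume $E\nu_1^2<\infty$. For $I\subset[n]$, let $f_I$ be a function of a visit that takes values in a separable Hilbert space and depends only on the subjects in $I$. Suppose that $\sup|f_I|\le a_0$ and $\sup|f_I-f_{I\setminus\{j\}}|\le a_1\nu_j$ for $j\in I$, with $a_0,a_1$ nonrandom. Then*

$$E|(\mathbb P_n-P)f_{[n]}|\le C(a_0n^{-1/2}+a_1).$$

**Proof of Lemma 2.** Put $\zeta_i=(N_i-P)f_{[n]\setminus\{i\}}$ and $\zeta_{ij}=(N_i-P)f_{[n]\setminus\{i,j\}}$ for $i\ne j$. Then $(\mathbb P_n-P)f_{[n]}$ differs from $n^{-1}\sum_i\zeta_i$ by at most $Ca_1n^{-1}\sum_i\nu_i^2$, whose mean is at most $Ca_1$.

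Given all subjects except $i$, both $\zeta_i$ and $\zeta_{ij}$ have mean zero, while $\zeta_{ji}$ is fixed. The same holds with $i$ and $j$ exchanged. Hence

$$E\langle\zeta_i,\zeta_j\rangle=E\langle\zeta_i-\zeta_{ij},\,\zeta_j-\zeta_{ji}\rangle\le Ca_1^2E(\nu_i^2\nu_j^2)\le Ca_1^2.$$

Since $E|\zeta_i|^2\le Ca_0^2$, we obtain $E|n^{-1}\sum_i\zeta_i|^2\le C(a_0^2/n+a_1^2)$. $\square$

We solve both estimating equations by the *contraction principle*, in the following form. Let $F$ be $C^1$ on the ball $|\theta|\le r$. Suppose that, for a nonsingular matrix $L$, we have $|\mathrm{Id}+L^{-1}\dot F|\le1/2$ on the ball and $|L^{-1}F(0)|<r/2$. Then $\theta\mapsto\theta+L^{-1}F(\theta)$ maps the ball into its interior and has Lipschitz constant at most $1/2$. Thus $F$ has exactly one zero $\theta^*$ in the ball, and the triangle inequality gives

$$|\theta-\theta^*|\le2|L^{-1}F(\theta)|\qquad(|\theta|\le r).\tag{6}$$

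To center and rescale (2), put $b=\beta-\beta_0$, $\bar x=(x^\top,ux^\top)^\top$, $H=\mathrm{diag}(\mathrm{Id}_q,h\,\mathrm{Id}_q)$ and $\theta=H\{\gamma_a-(\gamma_0(t)^\top,\dot\gamma_0(t)^\top)^\top\}$. The local predictor becomes

$$\eta_t(\theta,b)=\eta_t(0,0)+\theta^\top\bar x+b^\top z,\qquad\text{where }|\eta_t(0,0)-\eta|\le Ch^2\text{ for }|u|\le1.$$

Define

$$\Psi(\theta,b)=n^{-1}H^{-1}U_a=\mathbb P_n\,k_tW\{y-\varphi(\eta_t)\}\bar x,$$

$$G=(J,B)=-(\partial_\theta\Psi,\partial_b\Psi)=\mathbb P_n\,k_tW\dot\varphi(\eta_t)\,\bar x(\bar x^\top,z^\top).$$

For a bounded weight $V$, let

$$G^V(t)=\begin{pmatrix}e^V_{xx}(t)&0&e^V_{xz}(t)\\0&\mu_2e^V_{xx}(t)&0\end{pmatrix}.$$

By (5) and (A5), for $t\in T'$,

$$|P\,k_tV\dot\mu\,\bar x(\bar x^\top,z^\top)-G^V(t)|\le C\int_{-1}^1|e^V(t+hu)-e^V(t)|\,du.\tag{7}$$

Write $G^w=(J_0,B_0)$ and $M_0=J_0^{-1}B_0=(m^\top,0)^\top$. We measure the quality of the sample near $t$ by

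$$\rho(t)=|\mathbb P_n\,k_tw\epsilon\bar x|+|\mathbb P_n\,k_tw\dot\mu\,\bar x(\bar x^\top,z^\top)-G^w(t)|+\big|(\mathbb P_n-P)|k_t|\big|.$$

Lemma 1, (5) and (7) give $\sup_{T'}\rho=o_p(1)$. We can therefore choose constants $\delta_n\to0$, with $\delta_n\ge h^2$, such that the event

$$\mathcal E_n=\Big\{\sup_{T'}\rho\le\delta_n,\ \sup|W-w|\le\delta_n\Big\}$$

has probability tending to one. The next lemma is deterministic.

**Lemma 3.** *Under Condition A there are constants $r,r_1>0$ with the following property. Suppose that $t\in T'$, $\rho(t)\le2\delta_n$ and $\sup|W-w|\le\delta_n$. For $|b|\le r_1$, the function $\Psi(\cdot,b)$ has exactly one zero $\tilde\theta$ in $|\theta|\le r$. This zero is $C^2$ in $b$, and $M:=-\partial\tilde\theta/\partial b$ equals $J^{-1}B$ evaluated at $(\tilde\theta,b)$. For $|\theta|\le r$,*

$$|J^{-1}|\le C,\qquad|\theta-\tilde\theta|\le C|\Psi(\theta,b)|,\qquad|\tilde\theta|+|M-M_0|\le C(\delta_n+|b|).\tag{8}$$

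**Proof of Lemma 3.** The hypotheses give $\mathbb P_n|k_t|\le C$, so $\Psi$ and $G$ have Lipschitz constant at most $C$ on a fixed neighborhood of the origin. They also give $|\Psi(0,0)|+|G(0,0)-G^w|\le C\delta_n$. Therefore

$$|\Psi(0,b)|\le C(\delta_n+|b|),\qquad|G(\theta,b)-G^w|\le C(\delta_n+|\theta|+|b|).$$

Choose $r$ small and then $r_1$ smaller. The contraction principle applies with $L=J_0$, and $|J^{-1}|\le2|J_0^{-1}|\le C$. The implicit function theorem gives the smoothness and the formula for $M$. The other bounds follow from (6) and the last display. $\square$

The upper halves of $\tilde\theta$ and $M$ are $\tilde\gamma-\gamma_0$ and $\tilde m$. If $K,W\ge0$ and $\varphi$ is monotone, then $\Psi(\cdot,b)$ is the gradient of a concave or convex function. Its zero set is then convex, so $\tilde\theta$ is its only zero.

**Proof of Theorem 1(a).** Work on $\mathcal E_n$. Write $R\approx R'$ if $|R-R'|\le\omega(|b|)+o_p(1)$ uniformly in $t\in T'$, $|b|\le r_1$ and the visit, for a nonrandom $\omega$ with $\omega(0)=\omega(0+)=0$.

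By (8), $\tilde\eta\approx\eta$ and $\tilde z\approx z^*$ for $s\in T'$. For $|u|\le1$ we also have $\eta_t(\tilde\theta,b)\approx\eta$ and, since $m$ is continuous, $\bar z:=z-M^\top\bar x\approx z^*$. The identity $B=JM$ reads $\mathbb P_nk_tW\dot\varphi(\eta_t)\bar x\bar z^\top=0$. Differentiating it in $b_l$ gives

$$\partial_lM=J^{-1}\mathbb P_n\,k_tW\ddot\varphi(\eta_t)\bar z_l\,\bar x\bar z^\top\approx J_0^{-1}P\,k_tw\ddot\varphi(\eta)z_l^*\,\bar xz^{*\top},$$

where we used the uniform continuity of $\ddot\varphi$ on compact sets and Lemma 1. Thus $\partial_l\tilde m\approx\Lambda_l$ for a function $\Lambda_l(t)$ that is nonrandom and bounded uniformly in $n$. The $l$th column of $-n^{-1}\dot U(\beta)$ is therefore

$$\mathbb P_n\,1_TW\big[\dot\varphi(\tilde\eta)\tilde z_l\tilde z+\{y-\varphi(\tilde\eta)\}(\partial_l\tilde m)^\top x\big]\approx\mathbb P_n\,1_Tw\big[\dot\mu z_l^*z^*+\epsilon\Lambda_l(s)^\top x\big].$$

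By (5), the mean of the right side is the $l$th column of $A$. Its variance is $O(1/n)$. Hence $-n^{-1}\dot U\approx A$. Likewise, $n^{-1}U(\beta_0)=\mathbb P_n\psi_0+o_p(1)=o_p(1)$.

With probability tending to one, the contraction principle now applies to $n^{-1}U(\beta_0+\cdot)$ on a small fixed ball, with $L=A$. It gives a unique root, and (6) gives $|\hat\beta-\beta_0|\le C|n^{-1}U(\beta_0)|=o_p(1)$. Integrating $\dot U$ along the segment from $\beta_0$ to $\hat\beta$ also yields

$$\{A+o_p(1)\}(\hat\beta-\beta_0)=n^{-1}U(\beta_0).\tag{9}$$

$\square$

**Proof of Theorem 1(b).** From now on $b=0$. Put $\psi=1_TW\{y-\varphi(\tilde\eta)\}\tilde z$, so that $n^{-1}U(\beta_0)=\mathbb P_n\psi$. Truncate each $W_I-w$ to $[-\delta_n,\delta_n]$. This does not change $W$ on $\mathcal E_n$ and preserves Condition B.

*Step 1: deleting a subject.* A subscript $I$ means that $\mathbb P_n$ and $W$ are replaced by $\mathbb P_I=n^{-1}\sum_{i\in I}N_i$ and $W_I$. Lemma 3 applies unchanged to these quantities.

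Let $j\in I$, $I'=I\setminus\{j\}$ and $a=\nu_j/(nh)$. Since $|k_t|\le C/h$, we have $|\rho_I-\rho_{I'}|\le Ca$. Suppose that $\rho_I(t)$ and $\rho_{I'}(t)$ are both at most $2\delta_n$. Then, uniformly in $|\theta|\le r$,

$$|\Psi_I-\Psi_{I'}|+|G_I-G_{I'}|\le Ca+C\sup|W_I-W_{I'}|\;\mathbb P_{I'}|k_t|\le Ca.$$

By (8), $|\tilde\theta_I-\tilde\theta_{I'}|\le C|\Psi_I(\tilde\theta_{I'},0)|\le Ca$. Since $G$ is Lipschitz and $J^{-1}$ is bounded, $|M_I-M_{I'}|\le Ca$ as well. Hence $|\psi_I-\psi_{I'}|\le Ca$ at every visit with $s=t$.

To cover all samples, define

$$\chi_I=\min\{1,(2-\rho_I(s)/\delta_n)_+\},\qquad f_I=\chi_I(\psi_I-\psi_0),$$

with $f_I=0$ if $s\notin T$ or $\chi_I=0$. Where $\chi_I>0$, (8) gives $|\psi_I-\psi_0|\le C\delta_n$. Also $|\chi_I-\chi_{I'}|\le Ca/\delta_n$. If both cutoffs are positive, then

$$|f_I-f_{I'}|\le C\delta_n|\chi_I-\chi_{I'}|+|\psi_I-\psi_{I'}|\le Ca.$$

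If either cutoff vanishes, the first term alone is an upper bound. Lemma 2 therefore applies with $a_0=C\delta_n=o(1)$ and $a_1=C/(nh)=o(n^{-1/2})$. Since $f_{[n]}=\psi-\psi_0$ on $\mathcal E_n$ and $P\psi_0=0$,

$$n^{-1}U(\beta_0)=\mathbb P_n\psi_0+P\psi+o_p(n^{-1/2}).\tag{10}$$

*Step 2: the remaining mean is a product of two errors.* Let $\|\cdot\|$ be the norm of $L^2(T,dt)$. Put $d=\tilde\gamma(\cdot,\beta_0)-\gamma_0$ and $D=e^W_{xz}-e^W_{xx}\tilde m$. On $\mathcal E_n$ we have $y-\varphi(\tilde\eta)=\epsilon-\dot\mu\,x^\top d(s)+O(|d(s)|^2)$, so (5) gives

$$P\psi=-\int_TD(t)^\top d(t)\,dt+O(\|d\|^2).\tag{11}$$

Let $f$ be bounded and nonrandom, and let $l\in\{0,1,2\}$. Apply Lemma 2 to the map that sends a visit to the element $t\mapsto h^{1/2}k_tu^lW_If$ of $L^2(T)$. Since $\int hk_t^2\,dt\le C$, we may take $a_0=C$ and $a_1=C/(nh)$. Thus

$$\|(\mathbb P_n-P)k_tu^lWf\|=O_p\{(nh)^{-1/2}\}.\tag{12}$$

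By (8), $|\tilde\theta|\le C|\Psi(0,0)|\le C|\mathbb P_nk_tW\epsilon\bar x|+Ch^2$. Now (5), (12) and $nh^5=O(1)$ give

$$\|d\|\le\|\tilde\theta\|=O_p\{(nh)^{-1/2}\}.\tag{13}$$

Next, $D$ is the upper half of $G^W\binom{-M}{\mathrm{Id}}$, whereas $G(\tilde\theta,0)\binom{-M}{\mathrm{Id}}=0$. Since $M$ is bounded, $|D|\le C|G(\tilde\theta,0)-G^W|$. By (7),

$$|D(t)|\le C(|\tilde\theta|+h^2)+C|(\mathbb P_n-P)k_tW\dot\mu\,\bar x(\bar x^\top,z^\top)|+C\int_{-1}^1|e^W(t+hu)-e^W(t)|\,du.$$

By (12) and (13), the first two terms have norm $O_p\{(nh)^{-1/2}\}=o_p(h^{1/2})$.

In the last term, replace $W$ by the function $V$ of (B2), at a cost of $o_p(h^{1/2})$. The resulting term is uniformly $o_p(1)$, because $e^V$ converges uniformly to the continuous function $e$. Its integral over $T$ is at most $Ch$ times the total variation of $e^V$. That variation is $O_p(1)$: by (A2), (A3) and (B2), each factor in the definition of $e^V$ has size and variation $O_p(1)$, uniformly over the new subject. Multiplying the supremum by the integral shows that the squared norm is $o_p(h)$.

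Hence $\|D\|=o_p(h^{1/2})$, and (11) and (13) give

$$P\psi=o_p(h^{1/2})\,O_p\{(nh)^{-1/2}\}+O_p\{(nh)^{-1}\}=o_p(n^{-1/2}).$$

Equations (9) and (10) now give the expansion in (4). The vectors $N_i\psi_0$ are independent and identically distributed with mean zero and covariance $\Sigma$, so the central limit theorem completes the proof. $\square$

**Proof of Theorem 1(c).** By (a) and (8), $\hat\eta-\eta=o_p(1)$ uniformly over visits in $T'$. Since $\sup_{T'}\rho=o_p(1)$, it follows that $(\hat E_{xx},\hat E_{xz})-e=o_p(1)$ uniformly on $T$. Hence $\hat z-z^*=o_p(1)$ uniformly over visits in $T$. Thus $\hat A$ and $\hat\Sigma$ differ from $\mathbb P_n1_Tw\dot\mu(z^*)^{\otimes2}$ and $n^{-1}\sum_i(N_i\psi_0)^{\otimes2}$, respectively, by at most $o_p(1)\,n^{-1}\sum_i\nu_i^2$. The law of large numbers gives the result. $\square$

**Proof of Proposition 1.** In both cases the processes are bounded and smooth, $\alpha=e_{xx}=1$, $e_{xz}=0$ and $A=\Sigma=t_2-t_1$. Every positive moment of the number of visits in an interval equals the interval's length, and the limit $\Sigma_e(t)$ of SSZ equals $\int K^2$. The weights are eventually positive and tend uniformly to $1$. Thus the hypotheses of SSZ hold, and so does (9).

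(i) Condition (B2) holds with $V=1$. At the observed visits, $W\epsilon=\epsilon+n^{-1/4}z$ and $Wz=z+n^{-1/4}\epsilon$. On $\mathcal E_n$, Lemma 3 therefore gives

$$|d(t)|+|\tilde m(t)|\le C\{|\Psi(0,0)|+|B|\}\le C\{|\mathbb P_nk_t\epsilon\bar x|+|\mathbb P_nk_tz\bar x|\}.$$

At $t=S_i$, the right side has second moment $O\{(nh)^{-1}\}=O(n^{-4/5})$, because the signs are centered, mutually independent and independent of the times. Consequently,

$$n^{-1}U(\beta_0)=\mathbb P_n1_TW(\epsilon-d)(z-\tilde m)=\mathbb P_n1_T(\epsilon z+n^{-1/4})+O_p(n^{-2/5})=n^{-1/4}A+O_p(n^{-2/5}).$$

Now apply (9).

(ii) Equations (10)–(13) hold, since their proofs did not use (B2). Put $\lambda=1/\log n$ and $c(t)=\cos(2\pi t/h)$. Then $e^W_{xx}=1+\lambda c$ and $e^W_{xz}=\lambda c$. For $l=0,1,2$, direct integration gives

$$\int u^lK(u)\,c(t+hu)\,du=0,\quad0,\quad-\frac{c(t)}{2\pi^2},$$

respectively. Hence $EB=0$, and the first row of $EJ$ is $(1,0)$. The first coordinate of $\Psi(0,0)$ is $\Psi_1=\mathbb P_nk_tW(\epsilon+h^2u^2)$, which has mean $h^2\{1/6-\lambda c(t)/(2\pi^2)\}$.

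By (12), $\|J-EJ\|$ and $\|B\|$ are $O_p\{(nh)^{-1/2}\}$, and hence so is $\|\tilde m\|$. The equation $J\tilde\theta=\Psi(0,0)$ and (13) then give $\int_T|d-\Psi_1|\,dt=O_p\{(nh)^{-1}\}$. Thus (11) becomes

$$P\psi=-\lambda\int_Tc\,\Psi_1\,dt+O_p\{(nh)^{-1}\}.$$

The integral is an average of $n$ independent, uniformly bounded variables with mean $-\lambda h^2A/(4\pi^2)+O(h^3)$. By (10),

$$n^{-1}U(\beta_0)=\frac{\lambda^2h^2A}{4\pi^2}+O_p(n^{-1/2}),$$

and (9) gives the stated limit. $\square$
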